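# EXTRAGRADIENT METHODS WITH PRESCRIBED STEPSIZES FOR GENUINELY MULTI-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which prescribed vanishing stepsizes make the extragradient scheme, with predictor step $\lambda_k$ and corrector step $\beta_k\le\lambda_k$, approach the solution set when the cost operator is multi-valued. The operator is assumed bounded and maximal monotone on $\mathbb R^s$, with a nonempty bounded solution set. We replace Lipschitz continuity by a bound on the circulation along short closed polygons. For $s\ge3$ and nonincreasing stepsizes whose ratio has a limit, the scheme solves every problem of this class if and only if $\sum\lambda_k\beta_k=\infty$ and $\beta_k/\lambda_k\to0$. In particular, the classical choice $\beta_k=\lambda_k$ fails in $\mathbb R^3$ for every nonincreasing vanishing schedule. In the plane, $\sum\lambda_k\beta_k=\infty$ suffices and no circulation bound is needed. For $s\ge6$ the bound cannot be dropped: without it, every power-law schedule fails on some problem.

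**Keywords:** Multi-valued variational inequalities, monotonicity, extragradient method, subgradient method, last-iterate convergence.

## 1. Introduction

Let $C\subseteq\mathbb R^s$ be nonempty, closed and convex, let $F:\mathbb R^s\to2^{\mathbb R^s}$ be monotone, and let $g$ be convex. The multi-valued variational inequality asks for $x^*\in C$ and $w^*\in F(x^*)$ with

$$\langle w^*,x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall x\in C.\tag{1.1}$$

Anh, Thach and Kim [1] proposed a projection and contraction method for this problem. For $g=0$ and $C=\mathbb R^s$ it reads

$$\begin{cases}y^k=x^k-\lambda_ku^k,&u^k\in F(x^k),\\ x^{k+1}=x^k-\beta_kv^k,&v^k\in F(y^k),\end{cases}\tag{1.2}$$

with $\beta_k=\gamma_k\lambda_k\langle u^k,v^k\rangle/\|v^k\|^2$ and $\gamma_k\in(0,2)$. The choice $\beta_k=\lambda_k$ gives Korpelevich's extragradient method [11].

The aim of [1] is a method for multi-valued operators whose stepsizes tend to zero and require no knowledge of a Lipschitz constant. Two of its hypotheses obstruct this aim.

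First, a monotone operator that is Lipschitz continuous on $\mathbb R^s$ in the Hausdorff distance is single-valued [10]. To see this, take $u,u'\in F(x)$ and $t\downarrow0$, and choose $v_t\in F(x+t(u-u'))$ with $v_t\to u'$. Monotonicity gives $\langle v_t-u,u-u'\rangle\ge0$, so $u=u'$.

Second, [1] assumes $\sum\lambda_k<\infty$, and the convergence claimed there then fails. For $F(x)=x$ and $\gamma_k=1$ the method is $x^{k+1}=(1-\lambda_k)x^k$, whose limit is nonzero when $x^0\neq0$.

Once $F$ may jump, the formula for $\beta_k$ can give zero or a negative number. We therefore prescribe both stepsizes and ask:

> For which vanishing sequences $\lambda_k,\beta_k$ do the iterates of (1.2) approach the solution set when $F$ is genuinely multi-valued?

Earlier explicit methods for such operators use an additional device. They average the iterates [6], regularize [5], assume paramonotonicity [3], or use enlargements of $F$ [9]. An anchored extragradient method for continuous operators is studied in [14].

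The closest work is that of Hsieh, Iutzeler, Malick and Mertikopoulos [8], to whom the idea of taking $\beta_k\ll\lambda_k$ is due. They treat a Lipschitz operator observed with zero-mean noise, for which equal stepsizes can fail; see also [15]. A jump of $F$ does not behave like such noise, because it depends on the iterate and has no reason to average out. To our knowledge, the question above has not been studied.

Let $\mathcal M_s$ be the class of maximal monotone operators on $\mathbb R^s$ with bounded range for which $\Omega:=F^{-1}(0)$ is nonempty and bounded. Remark 2.3 reduces (1.1) to this form when $F$ is bounded and maximal monotone, $g$ is Lipschitz, and the solution set is nonempty and bounded. Let $\mathcal C_s\subseteq\mathcal M_s$ consist of the operators with *small circulation* (Definition 2.1). This property holds for continuous operators, for subdifferentials, for operators with bounded curl, and for their sums.

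A *run* is any sequence satisfying (1.2). A schedule *solves* $F$ if $\operatorname{dist}(x^k,\Omega)\to0$ for every run. For $0<\beta_k\le\lambda_k\to0$ we prove the following.

(a) If $\lambda_k$ is nonincreasing, $\sum\lambda_k\beta_k=\infty$ and $\beta_k/\lambda_k\to0$, the schedule solves every $F\in\mathcal C_s$. If the circulation has a Hölder modulus, one fixed schedule makes the whole sequence converge.

(b) For $s\ge3$ and nonincreasing stepsizes whose ratio has a limit, the last two conditions on the schedule in (a) are also necessary. The counterexample is a piecewise bilinear saddle problem.

(c) A schedule solves every $F\in\mathcal M_2$ if and only if $\sum\lambda_k\beta_k=\infty$.

(d) For $s\ge6$, no power-law schedule solves every $F\in\mathcal M_s$.

Thus the relevant restriction concerns only the rotational part of $F$ at small scales. We do not know whether it can be dropped in dimensions 3, 4 and 5.

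Section 2 collects the tools. Section 3 states the algorithm and proves its convergence. Section 4 contains the counterexamples, and Section 5 gives an ergodic rate.

## 2. Preliminaries

For $F\in\mathcal M_s$, let $M$ bound the norms of all its values. We use the following standard facts [2, 4, 12].

**(P1)** $F$ has nonempty values and a closed graph, and it is single-valued almost everywhere. The zero set of a maximal monotone operator is closed and convex.

**(P2)** For $\mu>0$, the resolvent $J_\mu=(I+\mu F)^{-1}$ is nonexpansive. The map $F_\mu=(I-J_\mu)/\mu$ satisfies $F_\mu(x)\in F(J_\mu x)$, and $\|F_\mu(x)\|$ is nonincreasing in $\mu$. The residual $r(x):=\|F_1(x)\|$ is continuous and vanishes exactly on $\Omega$.

**(P3)** The inclusion $X'\in-F(X)$, $X(0)=x$, has a unique Lipschitz solution $S(t)x$, and each $S(t)$ is nonexpansive.

**(P4)** (Debrunner–Flor) A monotone set of pairs whose values lie in a closed ball extends to a maximal monotone operator with values in that ball.

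We write $Q(a,b)=(-b,a)$ for the quarter turn of the plane, and $\Delta h_k=h_{k+1}-h_k$.

**Definition 2.1.** $F$ has *small circulation* if every bounded set $B$ admits a nondecreasing function $\varpi\ge0$, with $\varpi(0+)=0$, such that

$$\sum_{i=0}^{n-1}\langle u_i,x_{i+1}-x_i\rangle\le\ell\,\varpi(\ell)\tag{2.1}$$

for every closed polygon $x_0,\dots,x_n=x_0$ in $B$ of perimeter $\ell$ and all $u_i\in F(x_i)$.

For the subdifferential of a convex function, (2.1) holds with $\varpi=0$. For a continuous map it holds with a modulus of continuity, as one sees by subtracting $u_0$ from each $u_i$. The property is preserved by sums.

**Lemma 2.2.** *Let $F\in\mathcal M_s$. If the distribution $DF-DF^{\mathsf T}$ is locally bounded, then (2.1) holds with $\varpi(\ell)=K\ell$, where $K$ depends on $B$.*

*Proof.* Let $F^\epsilon$ be a mollification of $F$ at radius $\epsilon$. Apply Stokes' formula to the triangles $x_0x_ix_{i+1}$. It shows that the integral of $F^\epsilon$ along the polygon is at most $K\ell^2$, uniformly for small $\epsilon$. Monotonicity gives

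$$\langle F^\epsilon(x_i+t\Delta x_i)-u_i,\Delta x_i\rangle\ge-2M\min\{\epsilon/t,\|\Delta x_i\|\},\quad0<t\le1.$$

Integrate over $t$, sum over $i$, and let $\epsilon\to0$. □

In particular, Lemma 2.2 applies to the saddle operator of a Lipschitz convex–concave function whose mixed derivatives between the two groups of variables are bounded.

**Remark 2.3.** Let $F$ be bounded and maximal monotone, and let $g$ be convex and Lipschitz on $\mathbb R^s$. Take $\Lambda$ strictly larger than a bound for $F+\partial g$. Then the solutions of (1.1) are exactly the zeros of $F+\partial g+\Lambda\,\partial\operatorname{dist}(\cdot,C)$. Indeed, $\partial\operatorname{dist}(\cdot,C)$ is a unit vector outside $C$, and on $C$ it is the normal cone intersected with the unit ball. The new operator has small circulation whenever $F$ does. From now on we seek a zero of $F\in\mathcal M_s$.

**Lemma 2.4.** *Let $D_j,a_j,b_j\ge0$ satisfy $\Delta D_j\to0$, $\sum a_j=\infty$ and $\sum b_j<\infty$. Suppose that for each $\delta>0$ there is $c>0$ such that $\Delta D_j\le-ca_j+b_j$ for all large $j$ with $D_j\ge\delta$. Then $D_j\to0$.*

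*Proof.* Since $\sum a_j=\infty$, we have $D_j<\delta$ infinitely often. After such an index, $D_j$ exceeds $\delta$ by at most one increment plus a tail of $\sum b_j$. Hence $\limsup D_j\le\delta$. □

## 3. Extragradient algorithm with two stepsizes

**Algorithm 3.1.**

**Step 0.** Take $x^0\in\mathbb R^s$ and stepsizes with $0<\beta_k\le\lambda_k\to0$.

**Step 1.** Take any $u^k\in F(x^k)$ and set $y^k=x^k-\lambda_ku^k$.

**Step 2.** Take any $v^k\in F(y^k)$ and set $x^{k+1}=x^k-\beta_kv^k$. Increase $k$ by one and go to Step 1.

Expanding the square gives, for every $x\in\mathbb R^s$,

$$\|x^{k+1}-x\|^2=\|x^k-x\|^2-2\beta_k\langle v^k,y^k-x\rangle+2\lambda_k\langle u^k,\Delta x^k\rangle+\beta_k^2\|v^k\|^2.\tag{3.1}$$

**Lemma 3.2.** *If $F\in\mathcal M_s$, every run is bounded.*

*Proof.* Fix $x^*\in\Omega$. We claim that there is $\rho$ such that $\langle v,y-x^*\rangle\ge1$ whenever $v\in F(y)$ and $\|y-x^*\|\ge\rho$.

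Otherwise there are $v_n\in F(y_n)$ with $\langle v_n,y_n-x^*\rangle<1$, $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to e$. For $w\in F(z)$, monotonicity gives $\langle w,y_n-z\rangle\le1+M\|x^*-z\|$, so $\langle w,e\rangle\le0$. Therefore $\langle w,z-x^*-te\rangle\ge0$ for all $t\ge0$. By maximality, $\Omega$ contains a ray, which is a contradiction.

For large $k$, (3.1) now shows that $\|x^k-x^*\|$ does not increase when $\|y^k-x^*\|\ge\rho$. In the other case, $\|x^{k+1}-x^*\|\le\rho+2M\lambda_k$. □

The difficulty lies in the term $\langle u^k,\Delta x^k\rangle$ of (3.1), which can have either sign. We estimate its sum by closing the path into a polygon, returning through the resolvents of the iterates.

**Lemma 3.3.** *Let $F\in\mathcal C_s$, let $\lambda_k$ be nonincreasing, and let $0<\mu\le1$. For $m<n$ put $\tau=\sum_{k=m}^{n-1}\beta_k$ and $\ell=2M(\tau+\mu)$. Then*

$$\sum_{k=m}^{n-1}\langle u^k,\Delta x^k\rangle\le-\sum_{k=m}^{n-1}\beta_k\,r(x^{k+1})^2+\frac{4M^2\lambda_m\tau}{\mu}+M^2\mu+\ell\,\varpi(\ell),$$

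*where $\varpi$ belongs to the $M$-neighbourhood of the run.*

*Proof.* Put $z^k=J_\mu x^k$ and $w^k=F_\mu(x^k)\in F(z^k)$. The closed polygon

$$x^m,\dots,x^n,z^n,z^{n-1},\dots,z^m,x^m$$

has perimeter at most $\ell$. By (2.1),

$$\sum_{k=m}^{n-1}\langle u^k,\Delta x^k\rangle-\mu\langle u^n,w^n\rangle-\sum_{k=m}^{n-1}\langle w^{k+1},\Delta z^k\rangle+\mu\|w^m\|^2\le\ell\,\varpi(\ell).$$

We have $-\Delta z^k=\beta_kv^k+\mu\Delta w^k$ and $\sum\langle w^{k+1},\Delta w^k\rangle\ge-\frac12\|w^m\|^2$. Therefore

$$\sum_{k=m}^{n-1}\langle u^k,\Delta x^k\rangle\le-\sum_{k=m}^{n-1}\beta_k\langle v^k,w^{k+1}\rangle+M^2\mu+\ell\,\varpi(\ell).$$

Next, $y^k-z^{k+1}=\mu w^{k+1}+\beta_kv^k-\lambda_ku^k$. Monotonicity between $y^k$ and $z^{k+1}$ gives

$$\langle v^k,w^{k+1}\rangle\ge\|w^{k+1}\|^2-4M^2\lambda_m/\mu.$$

Finally, $\|w^{k+1}\|\ge r(x^{k+1})$ by (P2). □

**Theorem 3.4.** *Let $F\in\mathcal C_s$, and suppose that*

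$$\lambda_k\downarrow0,\qquad\beta_k/\lambda_k\to0,\qquad\sum\lambda_k\beta_k=\infty.\tag{3.2}$$

(i) *Every run satisfies $\operatorname{dist}(x^k,\Omega)\to0$.*

(ii) *Suppose also that on each bounded set one can take $\varpi(\ell)=K\ell^\nu$, with a fixed $\nu\in(0,1]$. If $\sum\beta_k^2<\infty$ and $\sum\lambda_k^{1+\nu/3}\beta_k<\infty$, then every run converges to a point of $\Omega$.*

*Proof.* Choose $k_0$ with $\lambda_{k_0}\le1$. Given $k_j$, put $\alpha_j=\lambda_{k_j}$, and let $k_{j+1}$ be the first index for which

$$\tau_j:=\sum_{k_j\le k<k_{j+1}}\beta_k\ge\alpha_j^{1/3}.$$

Then $\tau_j\le2\alpha_j^{1/3}$. Apply Lemma 3.3 on this block with $\mu=\alpha_j^{2/3}$. Its three error terms add up to at most $\tau_je_j$, where

$$e_j=5M^2\alpha_j^{1/3}+4M\varpi(8M\alpha_j^{1/3})\to0.$$

Sum (3.1) over the block with $x=x^*\in\Omega$, and use $\langle v^k,y^k-x^*\rangle\ge0$. Replacing $\lambda_k$ by $\alpha_j$ costs at most $2M^2\tau_j(\alpha_j-\alpha_{j+1})$. With sums taken over the block, we obtain

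$$\begin{aligned}\|x^{k_{j+1}}-x^*\|^2\le{}&\|x^{k_j}-x^*\|^2-2\alpha_j\sum\beta_kr(x^{k+1})^2\\&+2\alpha_j\tau_je_j+M^2\sum\beta_k^2+4M^2(\alpha_j-\alpha_{j+1}).\end{aligned}\tag{3.3}$$

(i) Put $D_j=\operatorname{dist}(x^{k_j},\Omega)^2$ and $a_j=\alpha_j\tau_j$. Then $\sum a_j=\infty$. In (3.3), take $x^*$ to be the projection of $x^{k_j}$ onto $\Omega$.

The first two terms of the second line are $o(a_j)$, because $e_j\to0$ and $\beta_k/\lambda_k\to0$. The last term is summable. The run is bounded and the diameters of the blocks tend to zero. Hence, if $D_j\ge\delta$ and $j$ is large, $r$ is bounded below on the block by a positive constant depending on $\delta$ but not on $j$. Lemma 2.4 gives $D_j\to0$, and (i) follows.

(ii) Here $e_j=O(\alpha_j^{\nu/3})$. With $\gamma=1+\nu/3$,

$$\sum_j\alpha_j^\gamma\tau_j\le\sum_k\lambda_k^\gamma\beta_k+2\sum_j(\alpha_j^\gamma-\alpha_{j+1}^\gamma)<\infty.$$

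So the second line of (3.3) is summable, and $\|x^{k_j}-x^*\|$ converges for each $x^*\in\Omega$. By (i), we may take $x^*$ to be a cluster point of $\{x^{k_j}\}$. Then $x^{k_j}\to x^*$, and hence $x^k\to x^*$. □

In the plane, neither the circulation bound nor the separation of the stepsizes is needed.

**Theorem 3.5.** *Let $F\in\mathcal M_2$ and $\sum\lambda_k\beta_k=\infty$. Then every run of Algorithm 3.1 satisfies $\operatorname{dist}(x^k,\Omega)\to0$.*

*Proof.* Translate so that $0\in\Omega$.

*Step 1: orbits of $S$.* We use the argument of Dafermos and Slemrod [7]. Let $q$ be a cluster point of an orbit $X(t)$, and put $Y(t)=S(t)q$. The quantities $\|X(t)-x^*\|$, for $x^*\in\Omega$, and $\|X(t+h)-X(t)\|$ are nonincreasing in $t$. The corresponding quantities for $Y$ are therefore constant in $t$.

If $q\in\Omega$, then $X(t)\to q$. Otherwise $Y$ moves on a circle about $0$, and its chords depend only on $h$. Thus $Y'=-\omega QY$ for some $\omega\ne0$. Every point of $\Omega$ is a centre of this circle, so $\Omega=\{0\}$.

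In the second case, the maximal monotone operator $G=F-\omega Q$ has $0$ among its values on the circle, and hence on the disc it bounds. If $\rho$ is the radius, monotonicity gives

$$\langle n,x\rangle\ge\rho\|n\|,\quad\forall x\in\mathbb R^2,\ n\in G(x).\tag{3.4}$$

In particular, $F=\omega Q$ inside the disc. So all such circles have the same $\omega$, and their radii are at most $M/|\omega|$. From now on let $\rho$ be the supremum of these radii; (3.4) remains true.

Let $K$ be the closed disc of radius $\rho$ if such circles exist, and let $K=\Omega$ otherwise. In both cases $\operatorname{dist}(S(t)x,K)$ decreases to zero. By Dini's theorem, the convergence is uniform on bounded sets.

*Step 2: the run approaches $K$.* Let $x(t)$ interpolate $x^m,x^{m+1},\dots$ linearly, spending time $\beta_k$ on the $k$-th segment. On that segment $x'=-v^k$ and $\|x(t)-y^k\|\le2M\lambda_k$. Monotonicity gives

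$$\|x(t)-S(t)x^m\|^2\le8M^2t\sup_{k\ge m}\lambda_k.$$

With Lemma 3.2 and Step 1, this implies $\operatorname{dist}(x^k,K)\to0$. If $K=\Omega$, the proof is complete.

*Step 3: the disc.* Write $u^k=\omega Qx^k+n^k$ and $v^k=\omega Qy^k+\bar n^k$. By (3.4),

$$\langle n^k,Qx^k\rangle^2\le\|n^k\|^2(\|x^k\|^2-\rho^2)_+\to0,\qquad\langle v^k,y^k\rangle\ge\rho\|\bar n^k\|.$$

Both $\langle u^k,v^k\rangle$ and $\|v^k\|^2$ equal $\omega^2\|x^k\|^2+O(\|\bar n^k\|)+o(1)$. Since $\beta_k\le\lambda_k$, (3.1) yields

$$\Delta\|x^k\|^2\le-\beta_k\|\bar n^k\|\big(2\rho-O(\lambda_k)\big)-\lambda_k\beta_k\big(\omega^2\|x^k\|^2-o(1)\big).$$

Lemma 2.4 now gives $x^k\to0$. □

## 4. Necessity of the assumptions

The first lemma lets us start a counterexample at any index.

**Lemma 4.1.** *Let $F\in\mathcal M_s$ and $\lambda,\beta>0$. Every $x^+\in\mathbb R^s$ can be written as $x-\beta v$, with $u\in F(x)$ and $v\in F(x-\lambda u)$.*

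*Proof.* The map $x\mapsto x^++\beta F_\mu(x-\lambda F_\mu(x))$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Let $\mu\to0$ along a subsequence, and use (P1) and (P2). □

**Lemma 4.2.** *Let $\omega,\eta\in(0,1]$. For $m\le k<n$, suppose that $X_k=(a_k,b_k)$ lies in the unit disc, that $\beta_k\le\eta$, and that*

$$\Delta X_k=-\beta_k\omega QX_k+O(\eta\beta_k).$$

*If $c_k\in(0,\eta]$ is nonincreasing, then both*

$$\sum c_k\beta_ka_k\quad\text{and}\quad\sum c_k\beta_k\big(2a_k^2-\|X_k\|^2\big)$$

*are $O\big(\eta(1+\sum c_k\beta_k)\big)$. The constant depends only on $\omega$ and on the constant in the hypothesis.*

*Proof.* We have $\beta_k\omega a_k=-\Delta b_k+O(\eta\beta_k)$ and $\beta_k\omega(a_k^2-b_k^2)=-\Delta(a_kb_k)+O(\eta\beta_k)$. Multiply by $c_k$ and sum by parts. □

Fix $\theta\in(0,1]$ and put $\omega=\sqrt{\theta/8}$. Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and define

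$$\begin{aligned}L(a,b,z)={}&\omega\pi(a)\pi(b)+(1+\pi(a))|\pi(z)|\\&-2(|a|-1)_++2(|b|-1)_++2(|z|-1)_+.\end{aligned}$$

This function is Lipschitz, concave in $a$ and convex in $(b,z)$. Its saddle operator $F^\theta=(-\partial_aL,\partial_bL,\partial_zL)$ is therefore bounded and maximal monotone [12]. In the cube $(-1,1)^3$,

$$F^\theta(a,b,z)=\{(-\omega b-|z|,\ \omega a,\ (1+a)\sigma):\sigma\in\partial|\cdot|(z)\}.$$

The origin is the only zero in the cube, so $\Omega=\{0\}$ by convexity. The mixed derivatives of $L$ are bounded, so $F^\theta\in\mathcal C_3$ by Lemma 2.2.

**Theorem 4.3.** *There is $\eta=\eta(\theta)>0$ with the following property. Let $\beta_k\le\lambda_k\le\eta$, and let $x^k=(a_k,b_k,z_k)$ be a run for $F^\theta$ with $a_0^2+b_0^2\ge1/4$. Then $a_k^2+b_k^2\ge1/16$ for all $k$ in each of these cases:*

(i) *$\lambda_k$ and $\beta_k$ are nonincreasing, $\beta_k\ge\theta\lambda_k$, $|z_0|\le4\eta$, and the run uses $\sigma=\pm1$ whenever $z=0$;*

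(ii) *$\sum\lambda_k\beta_k\le\eta$, $z_0=0$, and the run uses $\sigma=0$ whenever $z=0$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\theta$. We omit the index $k$, and write $R=a^2+b^2$ and $y=(\bar a,\bar b,\bar z)$.

First, $|z|\le4\eta$ throughout the run. If $|z|>2\lambda$, then $\bar z$ has the sign of $z$, so the next value of $|z|$ is at most $\max\{|z|,2\beta\}$. If $|z|\le2\lambda$, the next value is at most $4\lambda$.

Suppose the conclusion fails, and let $n$ be the first index with $R_n<1/16$. Since $F^\theta$ is bounded, there is $m<n$ such that

$$R_m\ge\tfrac14-O(\eta),\qquad\tfrac1{16}\le R_k<\tfrac14\quad(m\le k<n).$$

It suffices to prove $R_n-R_m\ge-O(\eta)$, which is contradictory for small $\eta$. All sums below run over $m\le k<n$, and $\Sigma=\sum\lambda\beta$.

Put $\kappa=1+a$ and $\bar\kappa=1+\bar a$. On this range the iteration is

$$\bar a=a+\lambda(\omega b+|z|),\qquad\bar b=b-\lambda\omega a,\qquad\bar z=z-\lambda\kappa\sigma,$$

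$$\Delta a=\beta(\omega\bar b+|\bar z|),\qquad\Delta b=-\beta\omega\bar a,\qquad\Delta z=-\beta\bar\kappa\bar\sigma.$$

From $\Delta R\ge2a\Delta a+2b\Delta b$ we get

$$\Delta R\ge2\beta a|\bar z|-2\lambda\beta\omega^2R-O(\eta\lambda\beta).\tag{4.1}$$

In case (ii), $z=\bar z=0$ throughout and $\Sigma\le\eta$, so (4.1) finishes the proof.

Consider case (i). Since $\bar\sigma^2=1$,

$$\beta\bar\kappa|\bar z|=-\bar z\Delta z=-\tfrac12\Delta(z^2)+\tfrac12\beta^2\bar\kappa^2+\lambda\kappa\sigma\Delta z.$$

We have $\sigma\Delta z=\Delta|z|$ unless $\sigma(z+\Delta z)<0$. In that exceptional case $\bar\sigma=\sigma$, so $|z|\ge\lambda\kappa$ and

$$|z+\Delta z|\le\beta\bar\kappa-\lambda\kappa\le\beta|\bar\kappa-\kappa|=O(\lambda\beta).$$

Thus, in all cases,

$$\beta\bar\kappa|\bar z|=-\tfrac12\Delta(z^2)+\tfrac12\beta^2\bar\kappa^2+\lambda\kappa\Delta|z|+O(\lambda^2\beta).\tag{4.2}$$

Summing (4.2) and using $|z|\le|\bar z|+2\lambda$, we obtain

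$$\sum\beta|z|=O(\eta^2+\Sigma).\tag{4.3}$$

Now multiply (4.2) by $2a/\bar\kappa$, and use $\bar\kappa-\kappa=O(\lambda)$:

$$2\beta a|\bar z|=\beta^2(a+a^2)-\frac a\kappa\Delta(z^2)+2\lambda a\Delta|z|+O(\eta\lambda\beta).$$

Sum the two middle terms by parts. We have $\Delta a=O(\beta)$ and $|z|\le4\eta$, and $\lambda$ is nonincreasing. Together with (4.3), this bounds both sums by $O(\eta^2+\eta\Sigma)$.

Lemma 4.2, with $c_k=\beta_k$, gives

$$\sum\beta^2(a+a^2)=\tfrac12\sum\beta^2R+O(\eta(1+\Sigma)).$$

Substituting in (4.1), we conclude that

$$R_n-R_m\ge\sum\Big(\frac{\beta^2}2-2\lambda\beta\omega^2\Big)R-O(\eta(1+\Sigma))\ge\Big(\frac\theta{64}-O(\eta)\Big)\Sigma-O(\eta).$$

For small $\eta$, the last expression is at least $-O(\eta)$. □

In case (i), the oscillation across the plane $z=0$ feeds the rotation in $(a,b)$ at order $\beta_k^2$, while the predictor damps it at order $\lambda_k\beta_k$. The proof uses only the realized stepsizes, so it also covers adaptive rules whose steps satisfy (i).

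We now show that separated stepsizes do not suffice without small circulation. As in performance estimation [13], we prescribe the run first and then extend its data to an operator.

**Theorem 4.4.** *Let $\lambda_k\downarrow0$, $\beta_k/\lambda_k\to0$ and $\sum\beta_k=\infty$. Suppose that, for large $k$, the numbers*

$$d_k=\big(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}}\big)/\beta_k$$

*are nonincreasing and satisfy $d_k\le\sqrt{\lambda_k}$. Then some $F\in\mathcal M_6$ has a run with $\liminf\operatorname{dist}(x^k,\Omega)>0$.*

*Proof.* By Lemma 4.1, it is enough to construct the run for $k\ge k_0$. Note that

$$0\le(\lambda_k-\lambda_{k+1})/\beta_k\le2\lambda_k.\tag{4.4}$$

*Step 1: the run.* On the planar annulus $\frac1{16}\le\|\xi\|\le\frac14$, choose a Lipschitz unit vector field $e(\xi)$ with

$$e(\xi)=-\xi/\|\xi\|\ \text{ for }\|\xi\|\le\tfrac18,\qquad e(\xi)=\xi/\|\xi\|\ \text{ for }\|\xi\|\ge\tfrac3{16}.$$

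For instance, rotate $\xi/\|\xi\|$ by an angle depending on $\|\xi\|$.

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,\frac1{32}]$ and to $0$ on $[\frac1{16},\infty)$. For $X=(a,b)$ with $\|X\|\le\frac12$, put

$$f(X)=\epsilon\big(2+a\chi(\|X\|^2)\big)\in[\epsilon,3\epsilon].$$

Fix $\epsilon\le\frac1{24}$ so small that

$$\|f(X)e(\xi)-f(X')e(\xi')\|\le\tfrac14\big(\|X-X'\|+\|\xi-\xi'\|\big).\tag{4.5}$$

Put $\omega=\sqrt\epsilon/2$. We choose $h$ large in Step 3, and then take $k_0$ large.

Write $f_k=f(X_k)$, $e_k=e(\xi_k)$ and $Y_k=(1-\lambda_k^2)X_k-\lambda_k\omega QX_k$. Let $\kappa_k$ be one plus the first coordinate of $Y_k$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$, define

$$\begin{aligned}x^k&=\big(X_k,\ \lambda_k\xi_k,\ h\lambda_k,\ \sqrt{\lambda_k}\big),\\ u^k&=\big(\omega QX_k+\lambda_kX_k,\ \xi_k-f_ke_k,\ h,\ 4\sqrt{\lambda_k}\big),\\ y^k&=\big(Y_k,\ \lambda_kf_ke_k,\ 0,\ (1-4\lambda_k)\sqrt{\lambda_k}\big),\\ v^k&=\big(\omega QY_k-\lambda_kf_k(1,0),\ \kappa_ke_k,\ h(\lambda_k-\lambda_{k+1})/\beta_k,\ d_k\big).\end{aligned}$$

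Then $y^k=x^k-\lambda_ku^k$. The relation $x^{k+1}=x^k-\beta_kv^k$ holds in the last two coordinates, and it defines $X_{k+1}$ and $\xi_{k+1}$. We start with $\|X_{k_0}\|=\frac15$ and $\|\xi_{k_0}\|=\frac16$.

*Step 2: the recursion stays in its domain.* With $X_k=(a_k,b_k)$ and $R_k=\|X_k\|^2$, we have

$$\Delta X_k=-\beta_k\omega(1-\lambda_k^2)QX_k+\lambda_k\beta_k\big(f_k(1,0)-\omega^2X_k\big),\tag{4.6}$$

and hence

$$\Delta R_k=2\lambda_k\beta_k\big(f_ka_k-\omega^2R_k\big)+O(\beta_k^2).$$

Apply Lemma 4.2 with $c_k=\lambda_k$ and $\eta=\lambda_{k_0}$. Over consecutive indices with $R_k\in[\frac1{64},\frac1{32}]$, the change of $R$ is

$$\tfrac\epsilon2\sum\lambda_k\beta_kR_k+o(1)\Big(1+\sum\lambda_k\beta_k\Big),$$

where $o(1)$ refers to $k_0\to\infty$. Over consecutive indices with $R_k\in[\frac1{16},\frac14]$, the same formula holds with $-\frac\epsilon2$ in place of $\frac\epsilon2$.

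For large $k_0$, the first interval therefore cannot be crossed downwards, and the second cannot be crossed upwards. So $\frac18\le\|X_k\|\le\frac12$ and $\kappa_k\in[\frac13,2]$ for all $k\ge k_0$.

By (4.4),

$$\Delta\xi_k=-\frac{\beta_k}{\lambda_{k+1}}\big(\kappa_ke_k+O(\lambda_k)\big),\qquad\frac{\beta_k}{\lambda_{k+1}}\to0.$$

By the choice of $e$, these small steps point into the annulus near both of its boundary circles. Hence $\xi_k$ stays in the annulus.

*Step 3: the data are monotone.* Consider any two indices, and mark the data of one of them by a prime.

*Pairs $(y,v)$ and $(y',v')$.* Put $t=\lambda f$ and $t'=\lambda'f'$. The first block contributes $-(t-t')(\kappa-\kappa')$ to $\langle v-v',y-y'\rangle$. The second contributes

$$\langle\kappa e-\kappa'e',te-t'e'\rangle\ge(\kappa-\kappa')(t-t').$$

The third contributes zero. The fourth contributes a nonnegative amount, since $d_k$ and $(1-4\lambda_k)\sqrt{\lambda_k}$ are both nonincreasing.

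*Pairs $(x,u)$ and $(x',u')$.* Assume $\lambda\ge\lambda'$, and put $A=\|X-X'\|$ and $B=\|\xi-\xi'\|$. Use the identities

$$\lambda X-\lambda'X'=\lambda(X-X')+(\lambda-\lambda')X',\qquad\lambda\xi-\lambda'\xi'=\lambda(\xi-\xi')+(\lambda-\lambda')\xi'.$$

By (4.5), the first two blocks contribute at least

$$\frac\lambda2(A^2+B^2)-(\lambda-\lambda')(A+B)\ge-\frac{(\lambda-\lambda')^2}\lambda\ge-4\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2.$$

The third block contributes zero, and the fourth contributes $4(\sqrt\lambda-\sqrt{\lambda'})^2$.

*Pairs $(x,u)$ and $(y',v')$.* We have $\|\xi-fe\|\le\frac38$ and $a\ge-\frac12$. The first block contributes at least $-\lambda+\lambda'f'(1+a-\kappa')$. The second contributes at least $-\lambda+\lambda'f'(\kappa'-\frac38)$. The third contributes at least $h^2\lambda/2$, by (4.4). The fourth contributes at least $-5\sqrt{\lambda\lambda'}$, because $d'\le\sqrt{\lambda'}$. Thus

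$$\langle u-v',x-y'\rangle\ge\Big(\frac{h^2}2-2\Big)\lambda-5\sqrt{\lambda\lambda'}+\frac\epsilon8\lambda'.$$

This is nonnegative once $(h^2-4)\epsilon\ge100$.

Finally, $\langle u,x\rangle\ge0$ and $\langle v,y\rangle\ge\lambda f>0$, so the pair $(0,0)$ may be added to the data.

*Step 4: the operator.* Extend the data by (P4) to a bounded maximal monotone operator. Add $\partial\operatorname{dist}(\cdot,\mathbb B)$, where $\mathbb B$ is a closed ball about $0$ containing all the points $x^k,y^k$ in its interior. The resulting operator $F$ still contains the data, and $0\in\Omega\subseteq\mathbb B$. Hence $F\in\mathcal M_6$.

Every cluster point of the run has the form $x^*=(X^*,0,0,0)$ with $X^*\neq0$, and

$$\langle u^k,x^k-x^*\rangle=-\omega\langle QX_k,X^*\rangle+o(1).$$

By (4.6) and $\sum\beta_k=\infty$, the points $X_k$ wind around the origin infinitely often, with steps tending to zero. The displayed quantity is therefore negative for some $k$, so $x^*\notin\Omega$ by monotonicity. Since the run is bounded, the theorem follows. □

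**Corollary 4.5.** *Let $0<\beta_k\le\lambda_k\to0$.*

(i) *Let $s\ge3$, let both sequences be nonincreasing, and let $\lim\beta_k/\lambda_k$ exist. The schedule solves every $F\in\mathcal C_s$ if and only if this limit is zero and $\sum\lambda_k\beta_k=\infty$.*

(ii) *The schedule solves every $F\in\mathcal M_2$ if and only if $\sum\lambda_k\beta_k=\infty$.*

(iii) *Let $\lambda_k=\lambda_0(k+1)^{-p}$ and $\beta_k=\beta_0(k+1)^{-q}$, with $0<p\le q$. For $s\ge3$, the schedule solves every $F\in\mathcal C_s$ if and only if $p<q$ and $p+q\le1$. For $s\ge6$, no choice of $p,q$ solves every $F\in\mathcal M_s$.*

*Proof.* A counterexample extends to higher dimensions by letting the subdifferential of the norm act on the additional coordinates. This preserves both classes.

Sufficiency in (i) and (ii) follows from Theorems 3.4 and 3.5. For necessity, apply Theorem 4.3 to a tail of the schedule, and then use Lemma 4.1. For (ii), use case (ii) of that theorem with the saddle operator of $L(a,b,0)$.

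The first assertion of (iii) is a special case of (i). For the second, only the case $p<q\le1-p$ remains. There

$$d_k=(k+1)^{q-1-p/2}\,\psi\big(1/(k+1)\big),$$

where $\psi$ is analytic near zero and $\psi(0)>0$. Since $q<1$, the sequence $d_k$ is eventually decreasing and is $o(\sqrt{\lambda_k})$. So Theorem 4.4 applies. □

## 5. Rate of convergence

The separation of the stepsizes costs only logarithmic factors against the classical ergodic rate $O(N^{-1/2})$. Take

$$\lambda_k=\frac1{\sqrt{k+2}},\qquad\beta_k=\frac{\lambda_k}{\ln(k+3)},\qquad\bar y^N=\frac{\sum_{k<N}\beta_ky^k}{\sum_{k<N}\beta_k}.\tag{5.1}$$

**Theorem 5.1.** *Let $F\in\mathcal C_s$ have a modulus $\varpi(\ell)=K\ell^\nu$ on each bounded set, for some $\nu\in(0,1]$. With the stepsizes (5.1), every run converges to a point of $\Omega$. Moreover, for each bounded set $B$,*

$$\sup_{x\in B,\ w\in F(x)}\langle w,\bar y^N-x\rangle\le O\Big(\frac{\ln N\,\ln\ln N}{\sqrt N}\Big).$$

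*Proof.* The schedule satisfies the hypotheses of Theorem 3.4(ii) for every $\nu\in(0,1]$, which gives convergence.

The estimate follows from the usual averaging argument [6]. Sum (3.1), and use $\langle w,y^k-x\rangle\le\langle v^k,y^k-x\rangle$. This gives

$$\langle w,\bar y^N-x\rangle\le\frac{\|x^0-x\|^2+3M^2\sum_{k<N}\lambda_k\beta_k}{2\sum_{k<N}\beta_k}.$$

The numerator is $O(\ln\ln N)$, and the denominator is of order $\sqrt N/\ln N$. □

The schedule (5.1) involves none of $M$, $K$ and $\nu$. On this class it achieves the aim of [1]: convergence of the iterates for multi-valued operators, without knowledge of any regularity constant.
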